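# Hardness of Learning Halfspaces with Noise, without PCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guruswami and Raghavendra proved that weak proper agnostic learning of halfspaces over the Boolean hypercube is NP-hard. For all $\varepsilon,\delta>0$, it is NP-hard to tell whether some halfspace fits a fraction $1-\varepsilon$ of a labeled sample, or whether none fits a fraction $1/2+\delta$. Their proof and its later strengthenings start from Label Cover, and so rest on the PCP theorem and parallel repetition.

We give a short proof of the same theorem that uses neither. It is a deterministic reduction from Exact Cover, a problem with no gap. The only other tools are 4-wise independence, Cramer's rule and Sperner's theorem. The same reduction gives the quasi-NP-hardness of the problem for inverse polylogarithmic $\varepsilon$ and $\delta$.

## 1 Introduction

A labeled sample that is separated perfectly by a halfspace can be learned by linear programming. Suppose an adversary corrupts 1% of the labels. A constant function still fits half of the sample, and Guruswami and Raghavendra [12] showed that finding a halfspace that does noticeably better is NP-hard, even for examples in $\{-1,1\}^d$. This paper gives an elementary and self-contained proof of their result (Theorem 7.1).

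The proof passes through the problem of finding a sparse solution of a real linear system. We review earlier work on the two problems in turn, and indicate which ideas we borrow.

### 1.1 Sparse solutions of linear systems

Constant-factor inapproximability of the sparsest solution has long been known as a consequence of the PCP theorem [3, 2]. Bhattiprolu, Guruswami, Lee and Ren [6] obtained such gaps without PCPs. They linearize quadratic equations by a matrix $X=xx^T$, make higher rank cost extra nonzero entries, and amplify by tensoring. Over the reals they treat the harder homogeneous problem, using a randomized gadget with a substantial analysis.

Our first stage follows their plan. For the non-homogeneous problem that we need, a deterministic gadget with a one-paragraph analysis suffices. It expresses the familiar check $g^TXh=(g\cdot x)(h\cdot x)$, used for instance in [4], through indicator tables. Indicator encodings appear in the work of Austrin and Khot [5]. Tables with linear constraints on their moments appear in recent reductions for codes and lattices; see [13].

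### 1.2 Halfspace learning

The proof in [12] reduces from Label Cover, whose hardness comes from [4, 17], through three verifiers. Its longest step forces many copies of each variable to be nearly equal, using almost 4-wise independent permutations. Feldman, Gopalan, Khot and Ponnuswami [9] independently proved the theorem for real-valued examples.

Two later results imply the hypercube theorem, those of Feldman, Guruswami, Raghavendra and Wu [10] and of Ghoshal and Saket [11]. They prove more than we do, and they need smooth Label Cover, the critical index, and an invariance principle or the Berry–Esseen theorem. Diakonikolas, O'Donnell, Servedio and Wu [7, Proposition 3.1] sketch a short argument in which an exponentially small shift is hidden by sparse noise. Its examples are Gaussian rather than Boolean, and it assumes the Unique Games Conjecture, of which a proof was recently announced [15]. We know of no earlier proof of the theorem that avoids the PCP theorem.

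We keep several ideas from [12]: pairing positive and negative examples, testing sparsity by sampling variables, making equations disjoint by copying variables, and combining 4-wise independent signs with the Littlewood–Offord lemma. Two devices remove the need for their consistency test.

- A *doubling chain* makes all tolerated errors exponentially small relative to the solution. A determinant bound of the kind standard in linear programming [18] then reduces approximate solutions to exact ones.
- The label is written in one of $m$ *independent blocks*. We never show that different blocks carry similar weights. We only sort the blocks.

Randomly chosen blocks also occur in the test of [11]. Our use of them was suggested by Peres's proof that halfspaces are noise stable [16].

## 2 Preliminaries

**Definition 2.1.** Let $S^+,S^-\subset\{-1,1\}^d$ be disjoint multisets. The halfspace $w\cdot x\ge\theta$ *agrees* with the points of $S^+$ that it contains and the points of $S^-$ that it does not contain. The promise problem HS-MA$(c,s)$ asks which of the following holds, counting points with multiplicity:

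- Some halfspace agrees with at least a fraction $c$ of the points.
- Each halfspace agrees with less than a fraction $s$ of the points.

The affine bijection $x\mapsto 2x-\mathbf 1$ preserves halfspaces, so we will construct examples in $\{0,1\}^d$. The one hardness result we assume is the following.

**Theorem 2.2** (Karp [14]). *The Exact Cover problem is NP-complete: given a $0/1$ matrix $A$ with $n$ columns, decide whether $Ax=\mathbf 1$ for some $x\in\{0,1\}^n$.*

We call $A$ *satisfiable* if such an $x$ exists, and write $N\ge2$ for the length of the input $A$.

**Definition 2.3.** A *system* $\Phi$ is a list of homogeneous linear equations with integer coefficients, together with a *root* variable $z$ and a set $C$ of *counted* variables. Its *size* is the number of variables plus the sum of the absolute values of all coefficients. Its *cost* is the least number of nonzero counted variables in a real solution with $z\neq0$, or $\infty$ if there is no such solution.

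**Fact 2.4** (see [1]). *For $n\ge1$ and $q$ a power of two, one can construct in time $\mathrm{poly}(n,q)$ a list $H(n,q)$ of maps $[n]\to[q]$ such that a uniformly random entry has uniform, 4-wise independent values. The length of the list is a power of two.*

Indeed, take all polynomials of degree at most 3 over the smallest field of characteristic 2 with at least $\max(n,q)$ elements, and keep $\log_2q$ bits of each value. We write $G_n$ for $H(n,2)$, viewed as a list of vectors in $\{-1,1\}^n$.

The next two lemmas are classical, and we include their proofs.

**Lemma 2.5** (Paley–Zygmund). *For $a\in\mathbb R^n$ and a uniformly random $g\in G_n$,*
$$\Pr\big[\,|g\cdot a|\ge\tfrac12\max_i|a_i|\,\big]\ge\tfrac16 .$$

*Proof.* We may assume $\|a\|_2=1$. By 4-wise independence, $Z=(g\cdot a)^2$ has $\mathbf E[Z]=1$ and $\mathbf E[Z^2]=3-2\sum_i a_i^4\le3$. By Cauchy–Schwarz,
$$\tfrac34\le\mathbf E[Z\,\mathbf 1_{Z\ge1/4}]\le\sqrt{3\Pr[Z\ge1/4]},$$
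so $\Pr[Z\ge1/4]\ge3/16$. □

**Lemma 2.6** (Littlewood–Offord, Erdős [8]). *Let $Y$ be a sum of independent terms, each chosen from two real numbers by a fair coin. Suppose that for $M$ of the terms the two numbers differ by at least $\lambda>0$. Then $Y$ lies in any given half-open interval of length $\lambda$ with probability at most $1/\sqrt{M+1}$.*

*Proof.* Fix the other terms, and describe an outcome by the subset of the $M$ terms that take their larger value. Among the outcomes with $Y$ in the interval, none contains another. By Sperner's theorem, such a family has at most $\binom M{\lfloor M/2\rfloor}\le2^M/\sqrt{M+1}$ members. □

## 3 Overview of the Proof

View a point of the hypercube as a subset $P$ of the coordinates, so that a halfspace compares $w(P)=\sum_{u\in P}w(u)$ with a threshold. Our positive and negative examples come in pairs that differ in a single *signal* coordinate $\sigma$. The remaining coordinates supply noise. If $A$ is satisfiable, some weighting has $w(\sigma)=1$ and almost always gives the noise weight zero. If $A$ is unsatisfiable, we want the noise to swamp the signal under every weighting.

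The noise is built in three stages.

- Stage I turns $A$ into a system whose cost is at most $k$ in the first case and at least $Kk$ in the second, where $K$ is a large constant.
- Stage II rewrites the equations as conditions $w(F)=0$, where the sets $F$ form three families of disjoint sets. It also makes the gap survive errors of size $w(\sigma)/4$.
- Stage III picks one of these families, or a sparse sample of the counted variables, and splits it at random into two sets $P^+$ and $P^-$. In the unsatisfiable case, their weights differ by at least $w(\sigma)/8$ with constant probability.

Finally we take $m$ copies of the coordinates, put the signal in a random copy, and put independent noise in the others. If the chosen copy has the $i$-th largest signal weight, then $i-1$ other copies produce noise on at least its scale. Lemma 2.6 then limits the advantage of the halfspace to $O(1/\sqrt i)$.

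## 4 Stage I: Creating a Gap

The following system has one table of variables for each of the $k_0=|G_n|^2$ pairs $(g,h)$ of entries of $G_n$. The table is meant to be the indicator of the pair $(g\cdot x,h\cdot x)$.

> **The system $\Phi_0$.** The variables are the root $z$, a vector $x\in\mathbb R^n$, a matrix $X\in\mathbb R^{n\times n}$, and table entries $\mu_{g,h}(\alpha,\beta)$ for integers $-n\le\alpha,\beta\le n$. Only the table entries are counted. The equations are $Ax=z\mathbf 1$, $X_{ii}=x_i$ for all $i$, and, for each $(g,h)$, the four equations
> $$\sum_{\alpha,\beta}\mu_{g,h}(\alpha,\beta)\,(1,\ \alpha,\ \beta,\ \alpha\beta)=(z,\ g\cdot x,\ h\cdot x,\ g^TXh).\tag{1}$$

**Theorem 4.1.** *Given $A$ and $K\ge2$, one can compute in time $N^{O(\log K)}$ a system $\Phi$ and a power of two $k$, both of size $N^{O(\log K)}$ with $k$ written in unary, such that:*

- *If $A$ is satisfiable, then $\mathrm{cost}(\Phi)\le k$.*
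- *If $A$ is unsatisfiable, then $\mathrm{cost}(\Phi)\ge Kk$.*

*Proof.* We show that $\Phi_0$ has a gap of $37/36$, and then amplify it.

**Completeness:** Given a Boolean solution $x$, set $z=1$ and $X=xx^T$, and let each table be the intended indicator. Thus $\mathrm{cost}(\Phi_0)\le k_0$.

**Soundness:** Let $A$ be unsatisfiable, and take a solution of $\Phi_0$ scaled so that $z=1$. The matrix $\Delta=X-xx^T$ is nonzero, since otherwise $x_i=x_i^2$ for all $i$ and $x$ would be a Boolean solution.

Each table sums to 1, so it has a nonzero entry. If it has only one, at $(\alpha,\beta)$, then (1) gives $\alpha=g\cdot x$, $\beta=h\cdot x$ and $\alpha\beta=g^TXh$. Hence $g^T\Delta h=0$.

By Lemma 2.5 applied to a nonzero row of $\Delta$, at least $1/6$ of the choices of $h$ have $\Delta h\ne0$. For each of them, by the same lemma, at least $1/6$ of the choices of $g$ have $g^T\Delta h\ne0$. So at least $1/36$ of the tables have two or more nonzero entries, and $\mathrm{cost}(\Phi_0)\ge\frac{37}{36}k_0$.

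**Amplification:** The *square* of a system $\Phi$ has a matrix of variables $W_{u,v}$, indexed by pairs of variables of $\Phi$. Its equations say that every row and every column solves $\Phi$. Its root is $W_{z,z}$, and its counted variables are those indexed by $C\times C$. Its size is at most the square of the size of $\Phi$.

Its cost is exactly $\mathrm{cost}(\Phi)^2$. For the upper bound, take $W=yy^T$ with $y$ an optimal solution. For the lower bound, let $W$ be a solution with $W_{z,z}\ne0$. Column $z$ has a nonzero root, so $W_{u,z}\ne0$ for at least $\mathrm{cost}(\Phi)$ indices $u\in C$. Each such row $u$ has a nonzero root in turn, and so has at least $\mathrm{cost}(\Phi)$ nonzero counted entries.

Now square $\Phi_0$ and $k_0$ a total of $r$ times, where $r$ is least with $(37/36)^{2^r}\ge K$. Since $2^r=O(\log K)$, the theorem follows. □

## 5 Stage II: Disjoint Sets and Approximate Solutions

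Let $\Phi$ be a system of size $L$, with trivial equations $0=0$ discarded. We build a ground set $U$ containing the variables of $\Phi$, a signal element $\sigma\in U\setminus C$, and three families $\mathcal F_1,\mathcal F_2,\mathcal F_3$ of subsets of $U$.

> 1. **Copies.** For each variable $v$, create elements $v_0=v,v_1,\dots,v_{2L}$. For $0\le j<2L$, put $\{v_j,v_{j+1}\}$ in $\mathcal F_1$ if $j$ is even, and in $\mathcal F_2$ if $j$ is odd. Let $D$ be the total number of these elements.
> 2. **Equations.** For each equation $\sum_v e_vv=0$, put in $\mathcal F_3$ a set containing $|e_v|$ copies of each $v$. Use copies $v_j$ with $j\ge1$ that no earlier equation has used, with $j$ even if $e_v>0$ and odd if $e_v<0$.
> 3. **Doubling chain.** Let $\ell=D^2$. Create new elements $a_j,b_j,c_j$ for $0\le j<\ell$. Set $\sigma=a_0$, and let $a_\ell$ denote the root $z$. For $0\le j<\ell$, put
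> $$\{a_j,b_j\}\in\mathcal F_1,\qquad\{a_j,c_j\}\in\mathcal F_2,\qquad\{b_j,c_j,a_{j+1}\}\in\mathcal F_3 .$$

The construction takes time $\mathrm{poly}(L)$. Each family consists of pairwise disjoint nonempty sets, none equal to $\{\sigma\}$. (The root $z=z_0$ is not used in step 2, so it lies in just one set of $\mathcal F_3$.) The first two steps have the following property.

$(\ast)$ *The sets of steps 1 and 2 all have weight zero if and only if $w(v_j)=(-1)^jw(v)$ for all $v,j$ and the values $w(v)$ solve $\Phi$.*

**Theorem 5.1.** *The construction satisfies the following, where $F$ ranges over $\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$.*

- *If $\mathrm{cost}(\Phi)\le k$, then some $w\in\mathbb R^U$ has $w(\sigma)=1$, has $w(F)=0$ for all $F$, and is nonzero on at most $k$ elements of $C$.*
- *If $w\in\mathbb R^U$ has $w(\sigma)=1$ and $|w(F)|<1/4$ for all $F$, then $|w(u)|\ge1/4$ for at least $\mathrm{cost}(\Phi)$ elements $u\in C$.*

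*Proof.* **Completeness:** Scale an optimal solution so that $w(z)=2^\ell$, and extend it to the copies by $(\ast)$. Put $w(a_j)=2^j$ and $w(b_j)=w(c_j)=-2^j$.

**Soundness:** Along the chain,
$$w(a_{j+1})-2w(a_j)=w(\{b_j,c_j,a_{j+1}\})-w(\{a_j,b_j\})-w(\{a_j,c_j\})>-\tfrac34 .$$
So $w(a_j)-\frac34$ starts at $\frac14$ and at least doubles at each step. Therefore
$$w(z)>2^\ell/4.\tag{2}$$

Let $B$ be the $0/1$ matrix with $D$ columns whose rows are the indicators of the sets from steps 1 and 2, and of the singletons $\{u\}$ with $u\in C$ and $|w(u)|<1/4$. Each of these sets has weight less than $1/4$ in absolute value.

Suppose that fewer than $\mathrm{cost}(\Phi)$ elements $u\in C$ have $|w(u)|\ge1/4$. By $(\ast)$, every vector in the kernel of $B$ gives a solution of $\Phi$ with fewer than $\mathrm{cost}(\Phi)$ nonzero counted variables, so it vanishes at $z$. Hence the indicator of $\{z\}$ lies in the row space of $B$.

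Write this indicator as a combination of at most $D$ linearly independent rows. Apply Cramer's rule on a set of columns where these rows form an invertible matrix. Each coefficient is a ratio of determinants of $0/1$ matrices of order at most $D$, so its absolute value is at most $D!$. Taking inner products with $w$ gives
$$w(z)\le D\cdot D!/4\le 2^{D^2}/4,$$
which contradicts (2). □

## 6 Stage III: A Random Pair of Sets

This stage takes the output of Stage II and two powers of two, $k$ and $K$. We identify $U$ with $[\,|U|\,]$.

> 1. Choose $f\in H(|U|,Kk)$, $t\in\{1,2,3,4\}$ and $g\in G_{|U|}$ independently and uniformly.
> 2. Let $\mathcal F_4$ consist of the singletons $\{u\}$ with $u\in C$ and $f(u)=1$.
> 3. List $\mathcal F_t$ as $F_1,\dots,F_r$ in a fixed order. The sets are disjoint and nonempty, so $r\le|U|$. Output
> $$P^+=\bigcup_{j\le r:\ g_j=1}F_j,\qquad P^-=\bigcup_{j\le r:\ g_j=-1}F_j .$$

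Neither $P^+$ nor $P^-$ can equal $\{\sigma\}$, because no $F_j$ does.

**Theorem 6.1.** *The random pair $(P^+,P^-)$ satisfies the following.*

- *If $\mathrm{cost}(\Phi)\le k$, then some $w$ with $w(\sigma)=1$ has $\Pr[w(P^+)=w(P^-)=0]\ge1-1/K$.*
- *If $\mathrm{cost}(\Phi)\ge Kk$, then every $w$ with $w(\sigma)>0$ has $\Pr\big[\,|w(P^+)-w(P^-)|\ge w(\sigma)/8\,\big]\ge1/48$.*

*Proof.* Put $q=Kk$.

**Completeness:** Take $w$ from Theorem 5.1. All sets in the four families have weight zero unless $f(u)=1$ for one of the at most $k$ elements of $C$ with nonzero weight. This has probability at most $k/q=1/K$.

**Soundness:** Scale $w$ so that $w(\sigma)=1$, and call a set $F$ *heavy* if $|w(F)|\ge1/4$. We claim that $\mathcal F_t$ contains a heavy set with probability at least $1/8$.

This is clear if one of $\mathcal F_1,\mathcal F_2,\mathcal F_3$ contains a heavy set. Otherwise Theorem 5.1 provides $q$ elements of $C$ whose singletons are heavy. By pairwise independence and inclusion–exclusion, $\mathcal F_4$ contains one of these singletons with probability at least $q\cdot\frac1q-\binom q2\frac1{q^2}\ge\frac12$. Independently, $t=4$ with probability $1/4$, which proves the claim.

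Fix $f$ and $t$ for which $\mathcal F_t$ contains a heavy set. By disjointness, $w(P^+)-w(P^-)=\sum_jg_jw(F_j)$. By Lemma 2.5, this sum has absolute value at least $1/8$ with probability at least $1/6$. □

## 7 Hardness of HS-MA: Combining the Stages

**Theorem 7.1** (Main Result; Theorem 8.1 of [12]). *HS-MA$(1-\varepsilon,\frac12+\delta)$ is NP-hard for every choice of constants $\varepsilon,\delta>0$.*

*Proof.* We may assume $\varepsilon,\delta<1$. Let $m=\lceil(56/\delta)^2\rceil$, and let $K$ be the least power of two with $K\ge m/\varepsilon$. Apply the three stages to an Exact Cover instance $A$. An example is a sequence of $m$ subsets of $U$, called *blocks*, and is thus a point of $\{0,1\}^d$ with $d=m|U|$. It is generated as follows.

> 1. Choose $i\in[m]$ and a label in $\{+,-\}$ independently and uniformly.
> 2. Block $i$ is $\{\sigma\}$ if the label is $+$, and $\emptyset$ if the label is $-$.
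> 3. Independently for each $j\ne i$, draw a pair $(P_j^+,P_j^-)$ from Stage III. Block $j$ is one member $P_j$ of this pair, chosen by a fair coin.

Every random choice is uniform over an explicit list of fixed length. The reduction enumerates all outcomes and puts each resulting example in $S^+$ or $S^-$ according to its label. Fractions of the sample are then probabilities in the experiment above. The reduction is deterministic and takes time $N^{O(m\log K)}$, which is polynomial. The multisets are disjoint, since an example has a block equal to $\{\sigma\}$ exactly when it is positive.

**Completeness:** Let $A$ be satisfiable, so that $\mathrm{cost}(\Phi)\le k$. Use the weights $w$ of Theorem 6.1 in every block, with threshold $\theta=1/2$. With probability at least $1-m/K\ge1-\varepsilon$, all blocks $j\ne i$ have weight zero. The example then has weight 1 if it is positive and 0 if it is negative, so the halfspace agrees with it.

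**Soundness:** Let $A$ be unsatisfiable, so that $\mathrm{cost}(\Phi)\ge Kk$. Consider any halfspace, with block weights $w_1,\dots,w_m\in\mathbb R^U$ and threshold $\theta$. Put $s_j=w_j(\sigma)$. The experiment is symmetric in the blocks, so we may assume
$$s_1\ge s_2\ge\dots\ge s_m .$$

Condition on $i$, and let $Y=\sum_{j\ne i}w_j(P_j)$. Since $Y$ is independent of the label, the probability of agreement is
$$\tfrac12\Pr[Y+s_i\ge\theta]+\tfrac12\Pr[Y<\theta]\ \le\ \tfrac12+\tfrac12p_i,\qquad\text{where } p_i=\Pr[\theta-s_i\le Y<\theta].$$

If $s_i\le0$, then $p_i=0$. Suppose $s_i>0$, and let $M$ count the indices $j<i$ with
$$|w_j(P_j^+)-w_j(P_j^-)|\ge s_i/8 .$$
Each $j<i$ has $s_j\ge s_i$, so by Theorem 6.1 it is counted with probability at least $p=1/48$, independently of the others. Thus $M$ stochastically dominates a binomial variable with parameters $i-1$ and $p$, and
$$\mathbf E\Big[\frac1{M+1}\Big]\le\sum_{r=0}^{i-1}\binom{i-1}{r}\frac{p^r(1-p)^{i-1-r}}{r+1}=\frac{1-(1-p)^i}{ip}\le\frac{48}i .$$

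Now condition on all the pairs, leaving only the fair coins random. Cut $[\theta-s_i,\theta)$ into eight half-open intervals of length $s_i/8$, and apply Lemma 2.6 to each. Averaging over the pairs and using Jensen's inequality,
$$p_i\le8\,\mathbf E\Big[\frac1{\sqrt{M+1}}\Big]\le8\sqrt{\frac{48}i}<\frac{56}{\sqrt i}.$$

Finally, average over $i$. The fraction of examples with which the halfspace agrees is less than
$$\frac12+\frac1{2m}\sum_{i=1}^m\frac{56}{\sqrt i}\ \le\ \frac12+\frac{56}{\sqrt m}\ \le\ \frac12+\delta .\qquad\square$$

Letting the parameters depend on the input recovers the quantitative version of the theorem as well.

**Theorem 7.2** (Theorem 8.2 of [12]). *For every constant $\kappa>0$, HS-MA$(1-\log^{-\kappa}d,\ \frac12+\log^{-\kappa}d)$ in dimension $d$ is NP-hard under deterministic quasi-polynomial time reductions.*

*Proof.* Run the same reduction with $\varepsilon=\delta=(\log N)^{-2\kappa}$. Then $m$ and $K$ are polylogarithmic in $N$, so the running time $N^{O(m\log K)}$ is quasi-polynomial. The dimension is $d=m|U|=N^{O(\log\log N)}$. For large $N$ we therefore have $\log d\le\log^2N$, which gives $\varepsilon=\delta\le\log^{-\kappa}d$. □
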